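# Kernel Clustering with Random Fourier Features: Corrected Bounds with Elementary Proofs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random Fourier features reduce kernel *k*-means to ordinary *k*-means. Chitta, Jin and Jain stated error bounds of order $1/\sqrt m$ and $1/m$ for two algorithms based on this reduction, where $m$ is the number of Fourier components. Both bounds are false as stated, already for three points in the plane. We give short proofs of corrected versions. For $C$ clusters, the first algorithm has excess clustering error at most $3\sqrt{\ln(C/\delta)/(2m)}$ with probability $1-\delta$. The proof uses only Hoeffding's scalar lemma and the inequalities of Jensen and Markov. The dependence on $C$ and $m$ is optimal. For the second algorithm, we recover the stated bound, with its constant, up to an additive term that measures how well the exact eigenvectors can be clustered.**

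***Keywords*—Kernel *k*-means, Random Fourier features, Jensen's inequality, Lower bounds**

## I. Introduction

Kernel *k*-means can detect clusters that are not linearly separable, but it needs a matrix whose size is quadratic in the number of points. The random Fourier features of Rahimi and Recht [2] avoid this matrix by embedding the points in $\mathbb R^{2m}$. Chitta, Jin and Jain [1] based two algorithms on this embedding. *RFF clustering* runs *k*-means on the features, and *SV clustering* runs it on their leading singular vectors.

The main guarantee of [1], its Theorem 2, asserts that the output of RFF clustering is close to the optimal kernel clustering. Its Theorem 3 is the counterpart for SV clustering. **We do not prove these statements as printed, because they are false.** When two different clusterings are almost equally good, the features cannot reveal which one is optimal.

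The argument in [1] first aims at a bound on the *excess clustering error*, and this is the form in which we prove the main guarantee. The difficulty is that the output depends on the features and ranges over exponentially many clusterings. Our proof rests on one observation: a clustering defines a probability distribution on pairs of points, whose relative entropy with respect to the uniform distribution is at most $\ln C$. A single exponential average of scalar errors therefore controls all clusterings at once. No matrix norm, vector concentration inequality or union bound is needed. We also prove the kernel approximation theorem of [1] at full strength, and a corrected guarantee for SV clustering.

Section II reviews earlier analyses. Section III fixes notation and treats kernel approximation. Section IV states the clustering guarantees, Section V shows why the corrections are needed, and Section VI concludes. All proofs are in the Appendix.

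## II. Related Work

The analysis in [1] bounds the Frobenius error of the kernel matrix with a Bernstein inequality in Hilbert space. For SV clustering, it adds a perturbation theorem for invariant subspaces. Carried out correctly, the passage from Frobenius error to clustering error costs a factor of order $\sqrt C$. Pourkamali-Anaraki and Becker [3] instead bound the excess error by twice the trace norm of the kernel error. Sutherland and Schneider [4] write the squared $L_2$ error as an integral over pairs and apply McDiarmid's inequality.

The closest result is due to Cheng, Jiang, Wei and Wei [5]. For kernels analytic at the origin, they show that $O(\alpha^{-2}(\log^3(C/\delta)+\log^3(1/\alpha)))$ features preserve the cost of every clustering within a factor $1\pm\alpha$. They combine moment estimates with the dimension reduction theorem of Makarychev, Makarychev and Razenshteyn [6]. Dutta and Dutta [7] treat Gaussian kernels on manifolds. Relative error is a stronger kind of guarantee, which we do not obtain. Our bound is additive, as in [1], and needs no analyticity.

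The tools we use are known. The key step is the Donsker–Varadhan change of measure, familiar from PAC-Bayesian analysis and applied to co-clustering by Seldin and Tishby [8]. Taking the hyperbolic cosine of a norm is a device used by Pinelis [9]. Our Lemma 2 is the curvature lemma of Vu and Lei [10], which we reprove. Locating a good clustering through its distance to an eigenspace follows Meilă [11] and Lei and Rinaldo [12]. The lower bounds use the standard methods of Le Cam and Fano [13].

## III. Background

**Kernel *k*-means:** Let $\kappa$ be a real, continuous, positive definite, shift-invariant kernel with $\kappa(0)=1$. Given points $\mathbf x_1,\dots,\mathbf x_n$, put $K=\frac1n[\kappa(\mathbf x_i-\mathbf x_j)]$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $|\cdot|_F$ for the associated norm.

A clustering is a partition of the indices into $C<n$ nonempty sets $S_1,\dots,S_C$. Let $U\in\{0,1\}^{n\times C}$ be its membership matrix, and let $\widetilde U$ be $U$ with its columns scaled to unit length. Then $P_U=\widetilde U\widetilde U^\top$ is an orthogonal projection of rank $C$. Its $(i,j)$ entry is $1/|S_k|$ if $i,j\in S_k$, and zero if $i$ and $j$ lie in different clusters. The clustering error is
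$$L(U)=1-\operatorname{tr}(\widetilde U^\top K\widetilde U)=1-\langle K,P_U\rangle .$$

**Random Fourier features:** By Bochner's theorem, $\kappa(\mathbf x)=\mathbb E\cos(\mathbf w^\top\mathbf x)$ for a random vector $\mathbf w$. Draw independent copies $\mathbf w_1,\dots,\mathbf w_m$. Up to scaling, the features of $\mathbf x_i$ are the cosines and sines of the *phases* $\mathbf w_l^\top\mathbf x_i$. Their Gram matrix, normalized like $K$, is
$$\widehat K=\frac1m\sum_{l=1}^m\xi(\mathbf w_l),\qquad \xi(\mathbf w)=\frac1n\big[\cos(\mathbf w^\top(\mathbf x_i-\mathbf x_j))\big].$$
Each $\xi(\mathbf w)$ is a Gram matrix of trace one, and $\mathbb E\,\xi(\mathbf w)=K$. The *k*-means error in feature space is $\widehat L(U)=1-\langle\widehat K,P_U\rangle$.

Throughout, $\delta\in(0,1)$ and
$$\varepsilon=\sqrt{\frac{2\ln(2/\delta)}m},\qquad \Delta=\varepsilon+\varepsilon^2 .$$

*Theorem 1:* With probability at least $1-\delta$, we have $|\widehat K-K|_F\le\varepsilon$.

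This implies Theorem 1 of [1], which has $\Delta$ in place of $\varepsilon$.

## IV. Guarantees for Clustering with Random Fourier Features

**RFF clustering:** Let $U^*$ minimize $L$, and let $U_m^*$ minimize $\widehat L$. Theorem 2 of [1] claims that, with probability $1-\delta$,
$$\operatorname{tr}\big([\widetilde U^*-\widetilde U_m^*]^\top K[\widetilde U^*-\widetilde U_m^*]\big)\le2\Delta. \tag{1}$$
Its proof first asserts that
$$L(U_m^*)-L(U^*)\le2\Delta, \tag{2}$$
and then appeals to strong convexity. Both steps have gaps. The first uses $\langle A,P_U\rangle\le|A|_F$, which can fail by a factor $\sqrt C$. The second needs near-maximizers of a convex function to be close to each other, which they need not be. The following theorem is our replacement.

*Theorem 2:* Let $\eta=3\sqrt{\ln(C/\delta)/(2m)}$. With probability at least $1-\delta$, every clustering $U$ satisfies
$$L(U)-L(U^*)\le\widehat L(U)-\widehat L(U^*)+\eta .$$
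In particular, $L(U_m^*)-L(U^*)\le\eta$.

Because it holds for every $U$, the theorem also covers inexact *k*-means solvers. It recovers the claims of [1] in two cases.

- If $C^9\delta^7\le2^{16}$, then $\eta\le2\varepsilon$, so (2) holds with its original constant. This includes every $\delta$ when $C\le3$. It also includes every $\delta\le1/4$ when $C\le10$, which covers all the experiments in [1].
- If every other partition has error greater than $L(U^*)+\eta$, then $U_m^*=U^*$ after relabeling, and (1) holds. For a fixed data set with a unique optimum, this condition is met for all large $m$.

**SV clustering:** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$, and put $g=\lambda_C-\lambda_{C+1}$. Let the columns of $V$ and $\widehat V$ be the top $C$ orthonormal eigenvectors of $K$ and $\widehat K$. Write $\Pi=VV^\top$ and $\widehat\Pi=\widehat V\widehat V^\top$.

The optimal *k*-means clusterings $Z^*$ and $Z_m^*$ of the rows of $V$ and $\widehat V$ maximize $\langle\Pi,P_Z\rangle$ and $\langle\widehat\Pi,P_Z\rangle$, respectively. (Equations (10) and (11) of [1] omit the normalization of $Z$. We keep it, as the *k*-means step of the algorithm does.) Theorem 3 of [1] claims that if $g\ge3\Delta$, then with probability $1-\delta$,
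$$|\widetilde Z^*-\widetilde Z_m^*|_F^2\le18\Delta^2/g^2. \tag{3}$$
Our corrected version involves the optimal *k*-means cost of the rows of $V$,
$$R=|V-P_{Z^*}V|_F^2=C-\langle\Pi,P_{Z^*}\rangle .$$

*Theorem 3:* Suppose that $g\ge3\varepsilon$. With probability at least $1-\delta$, both of the following hold.

(a) For some orthogonal $C\times C$ matrix $O$,
$$|\widehat VO-V|_F^2\le|\widehat\Pi-\Pi|_F^2\le\frac{9\varepsilon^2}{4g^2}.$$

(b) After relabeling the clusters,
$$|\widetilde Z^*-\widetilde Z_m^*|_F\le\frac{\sqrt{18}\,\varepsilon}{g}+4\sqrt R .$$

Part (a) is the $O(1/m)$ eigenvector estimate behind (3), namely Lemma 4 of [1], with $9/4$ in place of $18$ and the choice of basis made explicit. Part (b) implies (3) when $R=0$, and is informative when $R$ is small.

## V. Worst-Case Analysis

The results of this section justify the corrections and are not used to prove Theorems 1–3. Call a clustering rule *feature-based* if it depends only on the features and on independent randomness. Both algorithms of [1] are of this kind.

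### A. Distance to the optimal clustering

*Theorem 4:* Let $\kappa(\mathbf x)=6^{-|\mathbf x|^2}$ and $C=2$, and let $m$ be sufficiently large. For every feature-based rule, there are three points in the plane with $g>1/16$ for which $U^*$ and $Z^*$ are unique up to labels and coincide, and for which the following holds. With probability at least $3/8$, the output $U$ satisfies, under either labeling,
$$\operatorname{tr}\big([\widetilde U^*-\widetilde U]^\top K[\widetilde U^*-\widetilde U]\big)>\frac14,\qquad |\widetilde Z^*-\widetilde U|_F^2>1,\qquad \langle\Pi,P_{Z^*}-P_U\rangle\ge\frac c{\sqrt m},$$
where $c>0$ is an absolute constant.

Taking $\delta=1/3$ and $m$ large disproves (1) and (3). The last inequality shows that the $O(1/m)$ rate in (3) also fails when error is measured by the SV objective.

### B. Dependence on the number of clusters

*Theorem 5:* Let $\kappa(\mathbf x)=\exp(-|\mathbf x|^2/2)$, $C\ge64$ and $m\ge\ln C$. For every feature-based rule, there is a set of $2C$ points on which, with probability at least $1/3$, the output $U$ satisfies
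$$L(U)-L(U^*)\ge\frac1{125}\sqrt{\frac{\ln C}m}.$$

Thus, for fixed $\delta<1/3$, Theorem 2 is optimal in this range up to a constant factor. Taking $m=\lceil\ln C\rceil$ and $C\to\infty$ shows that (2) cannot hold for all $C$.

## VI. Conclusions

The $O(1/\sqrt m)$ guarantee for RFF clustering holds for the clustering error, with a necessary factor $\sqrt{\ln C}$. It follows from a scalar moment bound and convexity. Closeness to the optimal clustering itself requires more of the data, such as a margin between the two best partitions or, for SV clustering, a small residual $R$. An eigengap alone does not suffice.

## Appendix: Proofs of Theorems

Write $E=\widehat K-K$ and
$$f_{ij}=nE_{ij}=\frac1m\sum_{l=1}^m\cos(\mathbf w_l^\top(\mathbf x_i-\mathbf x_j))-\kappa(\mathbf x_i-\mathbf x_j).$$

*Lemma 1 (Hoeffding [14]):* Let $X$ be the centered average of $m$ independent copies of a random variable with values in an interval of length $b$. Then $\mathbb E\,e^{sX}\le e^{s^2b^2/(8m)}$ for all real $s$.

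*Proof:* Let $\psi$ be the logarithm of the moment generating function of one centered copy. Then $\psi(0)=\psi'(0)=0$. Also, $\psi''(s)$ is the variance of an exponentially tilted law on an interval of length $b$, so it is at most $b^2/4$. Hence $\ln\mathbb E\,e^{sX}=m\psi(s/m)\le s^2b^2/(8m)$. ∎

### Proof of Theorem 1

We have $|E|_F^2=n^{-2}\sum_{i,j}f_{ij}^2$. The function $u\mapsto\cosh(s\sqrt u)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Jensen's inequality and Lemma 1 with $b=2$ give
$$\mathbb E\cosh(s|E|_F)\le\frac1{n^2}\sum_{i,j}\mathbb E\cosh(sf_{ij})\le e^{s^2/(2m)}.$$
Markov's inequality with $s=m\varepsilon$ now yields $\Pr(|E|_F>\varepsilon)\le2e^{-m\varepsilon^2/2}=\delta$. ∎

### Proof of Theorem 2

Put $P^*=P_{U^*}$ and $s=4m\eta/9$, and define
$$y_{ij}=f_{ij}-\langle E,P^*\rangle,\qquad M=\frac1{n^2}\sum_{i,j}e^{sy_{ij}}.$$
Each $y_{ij}$ is the centered average of $m$ independent copies of
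$$\cos(\mathbf w^\top(\mathbf x_i-\mathbf x_j))-\langle\xi(\mathbf w),P^*\rangle .$$
This variable lies in $[-2,1]$, because $0\le\langle\xi(\mathbf w),P^*\rangle\le\operatorname{tr}\xi(\mathbf w)=1$. Lemma 1 gives $\mathbb EM\le e^{9s^2/(8m)}$. By Markov's inequality, with probability at least $1-\delta$,
$$\ln M\le\frac{9s^2}{8m}+\ln\frac1\delta. \tag{4}$$

Now take any clustering $U$. Let $p_k=|S_k|/n$, and let $\bar y_k$ be the mean of $y_{ij}$ over $S_k\times S_k$. The formula for the entries of $P_U$ gives $\sum_kp_k\bar y_k=\langle E,P_U-P^*\rangle$. Discard from $M$ all pairs that lie in different clusters, and apply Jensen's inequality twice:
$$\ln M\ \ge\ \ln\sum_kp_k^2e^{s\bar y_k}\ \ge\ \sum_kp_k\ln\big(p_ke^{s\bar y_k}\big)\ \ge\ s\langle E,P_U-P^*\rangle-\ln C .$$
The last step uses the entropy bound $-\sum_kp_k\ln p_k\le\ln C$. On the event (4), which does not depend on $U$, we conclude that
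$$[L(U)-L(U^*)]-[\widehat L(U)-\widehat L(U^*)]=\langle E,P_U-P^*\rangle\le\frac{9s}{8m}+\frac{\ln(C/\delta)}s=\eta .\qquad∎$$

### Proof of Theorem 3

Orthogonal projections $P,Q$ of rank $C$ satisfy
$$|P-Q|_F^2=2(C-\langle P,Q\rangle). \tag{5}$$

*Lemma 2 (Vu and Lei [10]):* Let $A$ be symmetric with eigenvalues $a_1\ge\dots\ge a_n$, and let $P$ project onto its top $C$ eigenvectors. Every orthogonal projection $Q$ of rank $C$ satisfies
$$\langle A,P-Q\rangle\ge\tfrac12(a_C-a_{C+1})|P-Q|_F^2 .$$

*Proof:* Work in an eigenbasis of $A$. We have $0\le Q_{ii}\le1$, and (5) gives $\sum_{i\le C}(1-Q_{ii})=\sum_{i>C}Q_{ii}=\frac12|P-Q|_F^2$. The claim follows from
$$\langle A,P-Q\rangle=\sum_{i\le C}a_i(1-Q_{ii})-\sum_{i>C}a_iQ_{ii}.\qquad∎$$

*Lemma 3:* Any two clusterings $Z,Y$ can be labeled so that $|\widetilde Z-\widetilde Y|_F^2\le2|P_Z-P_Y|_F^2$.

*Proof:* The matrix $B=\widetilde Z^\top\widetilde Y$ has nonnegative entries and operator norm at most one. Hence $\sum_{k,l}B_{kl}\le C$, and all row and column sums of $[B_{kl}^2]$ are at most one. By the Birkhoff–von Neumann theorem, a nonnegative matrix with such sums is bounded entrywise by a convex combination of permutation matrices. Using also $x^3\ge2x^2-x$ for $x\ge0$, we find a permutation $\pi$ with
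$$\sum_kB_{k\pi(k)}\ge\sum_{k,l}B_{kl}^3\ge2|B|_F^2-C .$$
Relabel $Y$ by $\pi$. Then $|\widetilde Z-\widetilde Y|_F^2=2(C-\sum_kB_{k\pi(k)})\le4(C-|B|_F^2)$. Since $|B|_F^2=\langle P_Z,P_Y\rangle$, (5) finishes the proof. ∎

Assume that $|E|_F\le\varepsilon$, as in Theorem 1, and put $d=|\widehat\Pi-\Pi|_F$. By Weyl's inequality, corresponding eigenvalues of $K$ and $\widehat K$ differ by at most $\varepsilon$. The eigengap of $\widehat K$ is therefore at least $g/3$. Apply Lemma 2 to both matrices and add:
$$\tfrac23g\,d^2\le\langle K,\Pi-\widehat\Pi\rangle+\langle\widehat K,\widehat\Pi-\Pi\rangle=\langle E,\widehat\Pi-\Pi\rangle\le\varepsilon d .$$
Thus $d\le3\varepsilon/(2g)$. Let $\sigma_k\in[0,1]$ be the singular values of $V^\top\widehat V$, and choose $O$ so that $V^\top\widehat VO$ is positive semidefinite. Then
$$|\widehat VO-V|_F^2=2\sum_k(1-\sigma_k)\le2\sum_k(1-\sigma_k^2)=d^2,$$
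which proves (a).

By (5), $P_{Z_m^*}$ is at least as close to $\widehat\Pi$ as $P_{Z^*}$ is, and $|P_{Z^*}-\Pi|_F=\sqrt{2R}$. The triangle inequality gives
$$|P_{Z^*}-P_{Z_m^*}|_F\le2|P_{Z^*}-\widehat\Pi|_F\le2\sqrt{2R}+3\varepsilon/g .$$
Lemma 3 now proves (b). ∎

### Proof of Theorem 4

For small $t\ne0$, take $\mathbf x_1=(\sqrt{1+t},0)$, $\mathbf x_2=(0,0)$ and $\mathbf x_3=(0,\sqrt{1-t})$. Then
$$3K=\begin{pmatrix}1&a&1/36\\a&1&b\\1/36&b&1\end{pmatrix},\qquad a=6^{-1-t},\quad b=6^{-1+t}.$$
At $t=0$, this matrix has eigenvalues $5/4$, $35/36$ and $7/9$, and the last has eigenvector $(2,-3,2)$. By continuity, for small $|t|$ we have $g>1/16$ and $\lambda_3>1/4$. The smallest eigenvalue $\mu$ of $3K$ is near $7/9$, with a unit eigenvector $\mathbf v$ near $(2,-3,2)/\sqrt{17}$.

A clustering $U$ joins exactly one pair $\{i,j\}$. Since $P_U=I-\frac12(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ and $\Pi=I-\mathbf v\mathbf v^\top$,
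$$L(U)=\frac{1-\kappa(\mathbf x_i-\mathbf x_j)}3,\qquad\langle\Pi,P_U\rangle=1+\frac{(v_i-v_j)^2}2 .$$
The first and third rows of $3K\mathbf v=\mu\mathbf v$ give
$$(35/36-\mu)(v_3-v_1)=(a-b)v_2 .$$
So $v_3-v_1$ has the sign of $t$ and magnitude of order $|t|$. Both objectives are therefore uniquely optimized by joining $\{2,3\}$ if $t>0$, and $\{1,2\}$ if $t<0$. Any other partition loses at least a constant times $|t|$ in $\langle\Pi,P_U\rangle$. (The unnormalized objective $\operatorname{tr}(U^\top\Pi U)=2-2v_iv_j$ has the same optimizer.)

Set $t=1/(5\sqrt m)$, and compare the data sets for $t$ and $-t$. The phases of $\mathbf x_2$ vanish. Those of $\mathbf x_1$ and $\mathbf x_3$ are independent centered Gaussians with variances proportional to $1+t$ and $1-t$, and these are exchanged in the second data set. The relative entropy between the two laws of all the phases is
$$D=\frac{2mt^2}{1-t^2}\le\frac1{12}.$$
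By Pinsker's inequality, their total variation distance is at most $\sqrt{D/2}<1/4$. The two optima differ, so the rule's two probabilities of returning the optimum sum to at most $5/4$. On one of the data sets, it fails with probability at least $3/8$.

Finally, for distinct partitions of three points into two clusters, $|\widetilde U^*-\widetilde U|_F^2$ equals $4-2\sqrt2$ or $3$, depending on the labels. Both exceed one. The $K$-weighted distance therefore exceeds $\lambda_3>1/4$. ∎

### Proof of Theorem 5

We use Fano's inequality in the following form [13]. Let $J$ be uniform on $N$ values. Suppose that the law of an observation given each value of $J$ has relative entropy at most $D$ with respect to one fixed law. Then any guess based on the observation equals $J$ with probability at most $(D+\ln2)/\ln N$.

Put $n=2C$ and $\rho=\sqrt{\ln C/(32m)}$. For a perfect matching $\sigma$ of the indices, with adjacency matrix $A_\sigma$, choose points in $\mathbb R^n$ with Gram matrix $I+\rho A_\sigma$. Their phases are $m$ independent samples from $\mathcal N(0,I+\rho A_\sigma)$, and
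$$nK=(1-e^{-1})I+e^{-1}\mathbf 1\mathbf 1^\top+\beta A_\sigma,\qquad\beta=\frac{e^\rho-1}e\ge\frac\rho e .$$
Every clustering has $\operatorname{tr}P_U=C$ and $P_U\mathbf 1=\mathbf 1$. Moreover, $0\le(P_U)_{i\sigma(i)}\le1/2$, and the upper bound is attained for all $i$ when the clusters are the matched pairs. Hence
$$L(U)-L(U^*)=\beta\Big(\frac12-h\Big),\qquad h=\frac1n\sum_i(P_U)_{i\sigma(i)}. \tag{6}$$

We show that $\mathbb Eh\le1/4$ for uniformly random $\sigma$. Fix $i$. Draw a uniform matching $\tau$ and an independent uniform index $J\ne i$, and obtain $\sigma$ from $\tau$ by exchanging the labels $\tau(i)$ and $J$. Then $\sigma(i)=J$. The law of $\sigma$ is invariant under permutations fixing $i$. These act transitively on matchings, so $\sigma$ is uniform.

Condition on $\tau$. The matrices $I+\rho A_\sigma$ and $I+\rho A_\tau$ have equal determinants, and $(I+\rho A_\tau)^{-1}=(I-\rho A_\tau)/(1-\rho^2)$. The two matchings differ at no more than four indices. So the relative entropy of the phases under $\sigma$ with respect to those under $\tau$ is
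$$\frac{m\rho^2\,(n-\operatorname{tr}(A_\tau A_\sigma))}{2(1-\rho^2)}\le\frac{2m\rho^2}{1-\rho^2}\le\frac{\ln C}{12}.$$
Guess $J$ by picking a uniform member of the output cluster containing $i$. Given the output, this guess succeeds with probability $(P_U)_{i\sigma(i)}$. Fano's inequality with $N=n-1\ge C\ge64$ gives
$$\mathbb E\,(P_U)_{i\sigma(i)}\le\frac1{12}+\frac16=\frac14 .$$

Averaging over $i$, we find a fixed $\sigma$ for which $\mathbb Eh\le1/4$. By Markov's inequality, $h\le3/8$ with probability at least $1/3$. On this event, (6) is at least $\rho/(8e)\ge\frac1{125}\sqrt{\ln C/m}$. ∎
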